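# ONE TREE PER TOKEN: A SIMPLE PROOF OF LINEAR-TIME CONSTRAINED DECODING WITH LL(1) GRAMMARS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CTRL-CFG steers a language model by the probability, under a hidden Markov model, that the next $k$ tokens respect an LL(1) grammar. Its main theorem bounds the time and space of this sampler, both linearly in the sequence length. The existing proof constructs a prefix grammar, shows that it is unambiguous, and scores the next tokens with a backward pass. We give a self-contained proof of the same bounds without these steps. It rests on one observation: when a parser stack is expanded in all possible ways, **no symbol that derives a nonempty word reaches the top twice**. Trying every next token therefore uses each grammar rule at most once, and a plain depth-first search attains the bounds.

## 1 INTRODUCTION

A language model can be kept inside a grammar by masking the tokens that would violate it. Masking does not distinguish a token with likely grammatical continuations from one with only unlikely ones. Zhang et al. (2023; 2024) estimate this likelihood with a hidden Markov model (HMM). CTRL-CFG (Anonymous, 2026) carries the idea over to LL(1) grammars by drawing each token $x_t=a$ with probability proportional to

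$$p_{\mathsf{LLM}}(a\mid x_{0:t})\cdot p_{\mathsf{HMM}}(\mathcal C_t\mid x_{0:t}a),\tag{1}$$

where $\mathcal C_t$ is the event that the next $k$ tokens keep the prefix grammatical. Theorem 5 of that paper gives time and space bounds for this sampler.

The difficulty is that Equation 1 asks for a probability for *every* token $a$. The only proof we know, that of Anonymous (2026), computes one probability on a derived grammar and then differentiates it. **We show that trying all tokens directly is already fast enough.** The parser's attempts form a tree, and a short lemma shows that this tree has at most one edge per rule (Section 3). The same lemma shows that no continuation is counted twice and that the precomputation is not circular (Section 4). Table 1 lists what this replaces.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Count each prefix once | Prefix grammar and its unambiguity theorem | Lemma 1 |
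| Score all next tokens | Backward pass over original and primed symbols | Visit the leaves |
| Advance the parser | Separate parser with its own push count | Keep the chosen leaf |
| Handle empty derivations | Jump pointers and skipped subtrees | Delete $\epsilon$-only symbols once |

Table 1: **Ingredients of the two proofs.** Both also precompute a table per nonterminal and cache vectors on the stack.

We sample from the same distribution, for the same grammars, within the same bounds in every parameter. Appendix C shows that our lemma also yields these bounds for the original pseudocode.

## 2 PRELIMINARIES

**Notation.** A *word* is a string over the token set $\Sigma$, and $x_{i:j}=x_i\cdots x_{j-1}$. A grammar $G=(\mathcal N,\Sigma,\mathcal R,S)$ has nonterminals $\mathcal N$, rules $\mathcal R$ and start symbol $S$. Its language is $\mathsf L(G)$, and $\mathsf{PL}(G)$ is the set of prefixes of words in $\mathsf L(G)$. We write $a$ for tokens, $A,B,C$ for nonterminals, $X$ for a symbol of either kind, and Greek letters for strings of symbols. A string is *nullable* if it derives the empty word $\epsilon$.

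We adopt the conventions of Anonymous (2026). Every word of $\mathsf L(G)$ has the token $\mathsf{eos}$ at its end and nowhere else. Grammars are given, and their sizes measured, in the following form.

**Definition 1** (Binary normal form). *Each rule is $A\to\epsilon$, $A\to a$, $A\to B$ or $A\to BC$. Each nonterminal derives some word and occurs in some string derived from $S$.*

Let $\mathsf{first}(\alpha)$ consist of the tokens that begin a string derived from $\alpha$, and also $\epsilon$ when $\alpha$ is nullable. Let $\mathsf{follow}(A)$ consist of the tokens that stand directly after $A$ in a string derived from $S$.

**Definition 2** (LL(1)). *Any two distinct rules $A\to\alpha$ and $A\to\alpha'$ satisfy:*

- *(L1) $\mathsf{first}(\alpha)$ and $\mathsf{first}(\alpha')$ are disjoint.*
- *(L2) If $\alpha$ is nullable, then $\mathsf{first}(\alpha')$ and $\mathsf{follow}(A)$ are disjoint.*

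From now on, $G$ is LL(1).

**Hidden Markov models.** For an HMM with $h$ states, define $h\times h$ matrices by $M_a[z,z']=p(a\mid z)\,p(z'\mid z)$. Let $M_w$ be their product along a word $w$, let $\mathbf 1$ be the all-ones column, and let the row $q_t$ be the distribution of the state $z_t$ given $x_{0:t}$. Then

$$p_{\mathsf{HMM}}(x_{t:t+|w|}=w\mid x_{0:t})=q_tM_w\mathbf 1,\qquad q_{t+1}=\frac{q_tM_{x_t}}{q_tM_{x_t}\mathbf 1}.\tag{2}$$

**Definition 3** (CTRL-CFG sampling). *Fix $k\ge1$. The window at time $t$ is the word $y=x_{t:t+k}$, cut after its first $\mathsf{eos}$ if it has one. The event $\mathcal C_t$ is $x_{0:t}y\in\mathsf{PL}(G)$. Tokens are drawn according to Equation 1 until $\mathsf{eos}$ is drawn. A token of HMM probability zero gets weight zero.*

The original pseudocode omits termination inside the window and leaves it to the implementation. Our proof also covers the uncut window: drop the $\mathsf{eos}$ clauses in Definition 5 and in the base values below it.

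**Cost model.** Arithmetic operations and random draws have unit cost. We do not charge for evaluating the language model or for storing the input, which consists of the two models and the grammar with its adjacency lists.

## 3 EXPANSION TREES

A *stack* is any substring of a string derived from $S$, and its *top* is its leftmost symbol. In particular, every nonterminal and every right-hand side is a stack. Two kinds of *move* take stacks to stacks:

- An *expansion* replaces $A\gamma$ by $\alpha\gamma$, for a rule $A\to\alpha$.
- An *emission* replaces $a\gamma$ by $\gamma$ and outputs $a$.

A *run* is a finite sequence of moves. The runs that empty a stack correspond to the leftmost derivations of words from it.

**Definition 4** (Expansion tree). *The tree $T(\beta)$ has root $\beta$. A node $A\gamma$ has one child $\alpha\gamma$ for each rule $A\to\alpha$. All other nodes are leaves.*

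Nodes reached by different sequences of expansions count as different, even if they carry the same stack.

**Lemma 1** (No top repeats). *Let $\beta$ be a stack, and let $X$ be a token or a nonterminal that derives a nonempty word. Then at most one node of $T(\beta)$ has top $X$.*

For tokens, this is the usual determinism of LL(1) parsing. A nonterminal inherits the property, because it always stands a fixed number of steps above some token. Appendix B contains all proofs.

Nonterminals that derive only $\epsilon$ can be deleted in $O(|\mathcal R|)$ time (Appendix A). We assume this has been done, so that Lemma 1 applies to every symbol. It follows that

$$T(\beta)\text{ has at most }|\mathcal N|\text{ internal nodes and at most }|\mathcal R|\text{ edges},\tag{3}$$

however long $\beta$ is.

## 4 WINDOW MARGINALIZATION OVER RUNS

We sum over runs instead of words, so our recurrences need no unambiguity argument.

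**Definition 5** (Run sums). *An $\ell$-run is a run that emits at most $\ell$ tokens and whose last move emits either its $\ell$-th token or $\mathsf{eos}$. Writing $w$ for the word a run emits, define for each stack $\alpha$*

$$W_\alpha(\ell)=\sum_{\substack{\text{runs that empty }\alpha\\ |w|=\ell}}M_w,\qquad\quad f_\alpha(\ell)=\sum_{\ell\text{-runs from }\alpha}M_w\mathbf 1 .$$

These sums are finite because expansion trees are finite. The base values are $W_\epsilon(0)=I$, $W_a(1)=M_a$, $f_a(1)=M_a\mathbf 1$, and $f_{\mathsf{eos}}(\ell)=M_{\mathsf{eos}}\mathbf 1$ for all $\ell\ge1$. All other values for $\epsilon$ and for single tokens are zero.

**Lemma 2** (Tables). *For every nonterminal $A$ and every stack $X\gamma$,*

$$W_A(\ell)=\sum_{A\to\alpha}W_\alpha(\ell),\qquad f_A(\ell)=\sum_{A\to\alpha}f_\alpha(\ell),\tag{4}$$

$$W_{X\gamma}(\ell)=\sum_{j=0}^{\ell}W_X(j)W_\gamma(\ell-j),\qquad f_{X\gamma}(\ell)=f_X(\ell)+\sum_{j=0}^{\ell}W_X(j)f_\gamma(\ell-j).\tag{5}$$

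*All $W_A(\ell)$ and $f_A(\ell)$ with $\ell\le k$ can be computed in $O(k^2h^3|\mathcal R|)$ time and $O(kh^2|\mathcal N|)$ space.*

### 4.1 LINEAR-TIME GENERATION BY DEPTH-FIRST SEARCH

**Conditioning.** Let $\beta_0=S$. For $t\ge1$, let $\beta_t$ be the stack left by a run from $S$ that emits $x_{0:t}$ and stops at its last emission. The leaves of $T(\beta_t)$ carry the probabilities we need.

**Lemma 3** (Scores). *Let $q_tM_a\mathbf 1>0$. If $T(\beta_t)$ has a node $a\gamma$, then*

$$p_{\mathsf{HMM}}(\mathcal C_t\mid x_{0:t}a)=\frac{q_tf_{a\gamma}(k)}{q_tM_a\mathbf 1}.\tag{6}$$

*If no node has top $a$, this probability is zero.*

**Caching.** Following Anonymous (2026), we store a stack $X\gamma$ as a cell holding $X$, a pointer to $\gamma$, and the vectors $f_{X\gamma}(0),\dots,f_{X\gamma}(k)$. By Equation 5, a new cell takes $O(k^2h^2)$ time and $O(kh)$ space. The operation $\mathrm{Push}(\alpha,\gamma)$ returns $\alpha\gamma$ by creating one cell per symbol of $\alpha$, from right to left. It leaves $\gamma$ intact.

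**All next tokens.** Algorithm 1 walks through $T(\beta_t)$ and draws one of its token leaves along the way. The chosen leaf $a\gamma$ supplies both the next token $a$ and the next stack $\gamma$.

**Algorithm 1** CTRL-CFG sampling by depth-first search

```
Initialization.
  Delete the ε-only nonterminals.                          (Appendix A)
  Compute W_A and f_A for every nonterminal A.             (Lemma 2)
  β ← Push(S, ε);  t ← 0
Generation.
  repeat
    Z ← 0;  Visit(β)
    (x_t, β) ← choice;  compute q_{t+1};  t ← t + 1        (Equation 2)
  until x_{t−1} = eos

procedure Visit(η)
  if η = Aγ then
    for each rule A → α do Visit(Push(α, γ))
  else if η = aγ then
    r ← p_LLM(a | x_{0:t}) · q_t f_η(k) / (q_t M_a 1)      (with 0/0 = 0)
    if r > 0 then
      Z ← Z + r;  with probability r/Z set choice ← (a, γ)
    free the top cell of η
```

**Complexity.** By Equation 3, each token costs at most $|\mathcal R|$ pushes of at most two cells each. This gives the main theorem.

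**Theorem 1** (Anonymous 2026, Thm. 5). *Let $G=(\mathcal N,\Sigma,\mathcal R,S)$ be LL(1), let the HMM have $h$ states, and let $k\ge1$. Algorithm 1 performs CTRL-CFG sampling. When it outputs $n$ tokens, it uses*

$$O\big(nk^2h^2|\mathcal R|+k^2h^3|\mathcal R|\big)\text{ time}\quad\text{and}\quad O\big(nkh|\mathcal N|+kh^2|\mathcal N|\big)\text{ space}.$$

**Remark.** The time per token can be lowered to $O(k^2h^2|\mathcal N|+h|\mathcal R|)$. Write $M_a=D_aP$, with $D_a$ diagonal and $P$ the transition matrix. Then $f_{a\gamma}(k)=f_a(k)+D_aPf_\gamma(k-1)$, where $f_a(k)$ is zero or $M_a\mathbf 1=D_a\mathbf 1$. If $Pf_\gamma(k-1)$ is computed once at each internal node $A\gamma$, each of its token leaves is scored in $O(h)$ time without a push. Only the at most $|\mathcal N|$ edges into internal nodes then create cells.

## 5 RELATED WORK

**HMM-based surrogates.** Zhang et al. (2023; 2024) introduced HMM guidance for constrained generation. The closest work is Anonymous (2026), to which the sampler, the bounds, and the stack cache with its update rule are due. Their proof contains three special cases of Lemma 1: the parser is deterministic, no nonterminal repeats on the path to one token, and the scanned part of the stack is short. Our contribution is to apply one such statement to the whole tree, which makes the backward pass unnecessary.

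The recurrence for $W$ is that of Marzouk & de la Higuera (2022). Cutting a run where its top symbol is used up is standard for probabilistic pushdown automata (Esparza et al., 2004). Scribner et al. (2026) use this cut with HMMs to compute exact completion probabilities, at a cost that is superlinear in the sequence length.

**Prefix probabilities.** Splitting a prefix into complete constituents and one incomplete constituent goes back to Jelinek & Lafferty (1991). Pasti et al. (2026) express this as a grammar transformation and obtain all next-token weights by differentiation. Their method covers general grammars, where extending the parse separately for each token costs an extra factor of $|\Sigma|$.

**LL(1) parsing.** Determinism and the absence of left recursion are classical (Rosenkrantz & Stearns, 1970). Beatty (1982) excludes $\epsilon$-only nonterminals when relating LL(1) to LALR(1). Lemma 1 is close to these facts and may well be folklore. Kato & Tarashima (2026) simulate an LL(1) parser on candidate continuations in order to enforce a length budget. The one-pass draw in Algorithm 1 is weighted reservoir sampling (Chao, 1982).

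## 6 LIMITATIONS

We count arithmetic operations and report no experiments, so a backward pass may still be preferable on parallel hardware. Lemma 1 does not extend to all unambiguous grammars. Like the original theorem, Theorem 1 bounds the cost of producing $n$ tokens and does not assert that sampling terminates. Both presuppose that the weights in Equation 1 are not all zero.

## 7 CONCLUSION

After $\epsilon$-only symbols are deleted, all the ways in which an LL(1) parser can reach its next token fit in a tree no larger than the grammar. Searching this tree with a cached stack samples from the CTRL-CFG distribution within the original time and space bounds.

### AI use statement

This paper was written by an AI system. The proofs have not been machine-checked.

## A GRAMMAR TRANSFORMATIONS

Draw an edge from the left-hand side of each rule to each symbol on its right. Since every nonterminal derives some word, a nonterminal derives a nonempty word exactly when it reaches a token in this graph. One backward search from the tokens finds these nonterminals in $O(|\mathcal R|)$ time. Delete all other nonterminals with their rules, and erase them from the remaining right-hand sides. The start symbol survives, as does every path from it to a surviving nonterminal.

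The erased symbols derive exactly $\epsilon$. Each surviving nonterminal and right-hand side therefore derives the same words as before and keeps its first set. Distinct rules for $A$ stay distinct, since their first sets are nonempty and disjoint. Follow sets cannot grow, because every string now derivable from $S$ was derivable before. The result is an LL(1) grammar in binary normal form with the same language, and it is no larger than $G$.

## B PROOFS

### B.1 Proof of Lemma 1

This proof does not use the deletion of Appendix A.

*Proof.* Suppose that two nodes have the same token $a$ on top. Both are leaves, so the paths to them separate at some node $A\gamma$, through distinct rules $A\to\alpha$ and $A\to\alpha'$. Thus $a$ lies in both $\mathsf{first}(\alpha\gamma)$ and $\mathsf{first}(\alpha'\gamma)$. By (L1), one of the two right-hand sides, say $\alpha'$, is not nullable, so $a\in\mathsf{first}(\alpha')$. By (L1) again, $a\notin\mathsf{first}(\alpha)$. Hence $\alpha$ is nullable and $a\in\mathsf{first}(\gamma)$. As $A\gamma$ is a stack, $a\in\mathsf{follow}(A)$, which contradicts (L2).

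Now let $X$ be a nonterminal that derives a nonempty word. A leftmost derivation of this word begins with some $m$ expansions that bring a token $a$ to the top. From any node with top $X$, the same $m$ expansions lead to a node with top $a$. So any node with top $X$ is the $m$-th ancestor of the unique node with top $a$. □

### B.2 Proof of Lemma 2

*Proof.* Equation 4 sorts the runs from $A$ by their first move. For Equation 5, cut a run from $X\gamma$ at the first moment when only $\gamma$ remains. The pieces are a run that empties $X$, emitting some number $j$ of tokens, and a run from $\gamma$. Conversely, any two such pieces can be joined, and their matrices multiply. This accounts for all runs that empty $X\gamma$, and for all $\ell$-runs that make a move on $\gamma$. The remaining $\ell$-runs are those from $X$ alone, and they contribute $f_X(\ell)$.

Evaluate the recurrences for $\ell=0,\dots,k$ in turn, by memoized recursion on nonterminals. For a rule $A\to BC$, evaluate $B$ first and skip the term $j=0$ if $W_B(0)=0$. At a given length, $A$ then calls only the first symbol of a right-hand side, or the second if the first is nullable. In both cases, one or more expansions bring the called symbol to the top. A cycle of calls through $A$ would thus give $T(A)$ two nodes with top $A$, contrary to Lemma 1. So the recursion terminates.

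Each rule and length takes $O(k)$ matrix operations of cost $O(h^3)$. We store $k+1$ matrices and vectors per nonterminal and form the base values on demand. □

### B.3 Proof of Lemma 3

*Proof.* Every run can be continued until the stack is empty, because every nonterminal derives a word. Hence a nonempty word lies in $\mathsf{PL}(G)$ exactly when it is emitted by a run from $S$ that ends in an emission. This run is unique by Lemma 1: before each emission, it must follow the path to the only node with the required token on top.

If $y$ begins with $a$, the run for $x_{0:t}y$ must therefore pass through $\beta_t$ and then through a node $a\gamma$ of $T(\beta_t)$. Without such a node, no window beginning with $a$ satisfies $\mathcal C_t$. With it, the windows $y$ that begin with $a$ and satisfy $\mathcal C_t$ correspond one-to-one to the $k$-runs from $a\gamma$. Each has probability $q_tM_y\mathbf 1$ by Equation 2, so

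$$p_{\mathsf{HMM}}(x_t=a,\ \mathcal C_t\mid x_{0:t})=q_tf_{a\gamma}(k).$$

Dividing by $p_{\mathsf{HMM}}(x_t=a\mid x_{0:t})=q_tM_a\mathbf 1$ gives Equation 6. □

### B.4 Proof of Theorem 1

*Proof.* **Distribution.** Suppose that $\beta=\beta_t$, as holds initially. By Lemmas 1 and 3, Visit meets each token of positive weight exactly once and computes its weight in Equation 1. Let $r_1,\dots,r_m$ be these weights in the order visited, with partial sums $Z_i$. The $i$-th token is the final choice with probability

$$\frac{r_i}{Z_i}\prod_{j>i}\frac{Z_{j-1}}{Z_j}=\frac{r_i}{Z_m},$$

as required. Emitting $a$ from the chosen leaf $a\gamma$ leaves $\gamma=\beta_{t+1}$.

**Time.** By Equation 3, a traversal follows at most $|\mathcal R|$ edges. Each edge creates at most two cells, in $O(k^2h^2)$ time. Scoring a leaf and updating $q_t$ each take $O(h^2)$ time. So $n$ tokens take $O(nk^2h^2|\mathcal R|)$ time.

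**Space.** Cells holding a token are freed at once. Cells holding a nonterminal are created only on edges into internal nodes, so a traversal creates at most $2|\mathcal N|$ of them. Even if none is ever freed, they occupy $O(nkh|\mathcal N|)$ space. The recursion has depth at most $|\mathcal N|+1$.

Adding the initialization costs from Lemma 2 and Appendix A gives both bounds. □

## C THE ORIGINAL IMPLEMENTATION

Theorem 1 does not depend on this appendix. Here we check that Lemma 1 also gives the same bounds for Algorithms 1–4 of Anonymous (2026) as printed, which keep the $\epsilon$-only symbols.

Most of their loops have explicit ranges. The chart takes $O(k^2)$ matrix products per rule and $O(kh^2|\mathcal N|)$ space. A push takes $O(k^2h^2)$ time and $O(kh)$ space, and each pushed cell is popped at most once. The backward pass scans part of the stack at $O(kh)$ time per symbol, and then takes $O(k^2h^2|\mathcal R|)$ time and $O(kh|\mathcal N|)$ workspace. We count its output vector with the language model's next-token vector. The bounds therefore follow from three facts.

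1. *The parser pushes at most $2|\mathcal N|$ symbols per token.* It pops empty derivations directly and expands only symbols that derive a nonempty word. These expansions take place at distinct nodes of $T(\beta_t)$, so Lemma 1 allows at most $|\mathcal N|$ of them.

2. *The scan visits at most $|\mathcal N|$ symbols.* Each visited symbol derives a nonempty word and has only nullable symbols above it. The visited symbols are thus the tops of distinct nodes of $T(\beta_t)$, and Lemma 1 applies again.

3. *The chart has an acyclic evaluation order.* Nothing depends on the prefix grammar's new start symbol. With primes dropped, every other dependency of $A$ on $B$ at the same length makes $B$ the top of a non-root node of $T(A)$. A cycle through $A$ would repeat the top $A$, and so make $T(A)$ infinite. If $A$ derives a nonempty word, Lemma 1 forbids the repetition. If $A$ derives only $\epsilon$, then by (L1) it and all nonterminals below it have one rule each. In that case $T(A)$ is the single finite derivation of $\epsilon$. □
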